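\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sym}{sym}
\allowdisplaybreaks
\title{\bf How Far Can Subgraph Counts Be Improved?\\ Sharp Bounds for Network Samples from One Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $N$ independent networks on $n$ nodes, drawn from one unknown kernel, and ask how far average subgraph counts are from being the best estimators of subgraph densities. We identify the efficient variance for fixed $n$. We then prove a lower bound on the variance of unbiased estimators that holds in finite samples at every kernel, and is attained up to $o(1/(Nn^2))$ as $n$ grows. For kernels bounded away from $0$ and $1$, and linear combinations of connected subgraphs on at most $k\ge4$ nodes, average counts need at most $O(n^{k-2})$ times as many networks as an efficient estimator. Three path counts in a two-block model attain this order. For edges, triangles and squares the sharp order is $n$, and it is attained at every such kernel that is non-constant and has rank one. Finally, we characterize the kernels at which an unbiased estimator of the edge density, using networks of a fixed size, can have error of order $1/N$ instead of $1/\sqrt N$.
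\end{abstract}

\section{Introduction}

We show that average subgraph counts do not use all the information in a network sample, and we determine how much they can lose. Specifically, we prove variance lower bounds for estimating subgraph densities from networks of a common size and a common kernel, and we construct the examples in which counts are furthest from these bounds.

Our starting point is the work of Maugis, Olhede, Priebe and Wolfe (2020). They average subgraph counts over $N$ networks, prove a central limit theorem as $N$ grows with the network sizes finite, and derive confidence ellipsoids and tests. Their covariance formula rests on the independence of counts made on disjoint sets of nodes. The same independence produces statistics of known mean, which can be subtracted from a count to reduce its variance. The question is whether this changes the constants, the dependence on the network size $n$, or even the rate in $N$.

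All three can happen. Call \emph{loss} the largest ratio, over linear combinations of the chosen counts, of their variance to the efficient variance. The loss is $1+O(1/n)$ when the counts have linearly independent first-order fluctuations (Corollary~\ref{cor:generic}), but this condition fails in every $K$-block model once $K$ counts are used. For kernels bounded away from $0$ and $1$, the largest loss has order exactly $n^{k-2}$ for connected subgraphs on at most $k\ge4$ nodes (Theorem~\ref{thm:loss}). It has order exactly $n$ for the edges, triangles and squares that Maugis et al.\ use (Theorem~\ref{thm:cycles}). At certain kernels with values in $\{0,1\}$, which we characterize, the rate $1/\sqrt N$ for the edge density can itself be improved (Theorem~\ref{thm:rate}). The main tool is a finite-sample lower bound for unbiased estimators (Theorem~\ref{thm:bound}).

Earlier work describes the fluctuations of counts in one large network (Janson and Nowicki, 1991; Bickel et al., 2011; Kaur and R\"ollin, 2021), including the degenerate cases that matter here (Bhattacharya et al., 2023; Chatterjee et al., 2024). We use the orthogonal decomposition from that literature. Lauritzen et al.\ (2018), building on Drton and Richardson (2008), show that counts are maximum likelihood estimates under exchangeability alone, and that independence over disjoint node sets defines a curved submodel. Given this and a theorem of Erd\H{o}s et al.\ (1979), our preliminary Theorem~\ref{thm:fixed} follows the classical theory of moment restrictions (Hansen, 1982; Chamberlain, 1987).

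It is also known that nonlinear functions of counts can cancel fluctuations (Gao and Lafferty, 2017; Jin et al., 2021). Closest to our question, Bravo-Hermsdorff et al.\ (2023) show that replacing counts by graph cumulants increases the power of a two-sample test, and Dan (2026) finds the optimal number of networks for testing an Erd\H{o}s--R\'enyi null against a planted partition. These results compare particular procedures or particular hypotheses. We know of no earlier result that determines the largest improvement available to any estimator.

Below we first introduce the model. We then treat networks of fixed size, give the finite-sample bound, and evaluate the loss. Proofs are in the Appendix.

\section{Subgraph Counts and Split Products}

A \emph{kernel} is a symmetric measurable $f:[0,1]^2\to[0,1]$. A network $G\sim G_n(f)$ has independent uniform latent features $x_1,\dots,x_n$ and, given these, independent edge indicators $A_{ij}$ with means $f(x_i,x_j)$. We observe independent $G_1,\dots,G_N\sim G_n(f)$. With $X_F(G)$ the number of copies of $F$ in $G$, set
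\[
t_F(G)=\frac{X_F(G)}{X_F(K_n)},\qquad
\mu_F(f)=\E_f\,t_F(G)=\int\prod_{uv\in F}f(x_u,x_v)\,dx .
\]
Let $\F_k$ be the set of unlabeled connected graphs with $2$ to $k$ nodes. Throughout, $\F\subset\F_k$ and $n\ge k$. A vector $a\in\mathbb R^\F$ defines a \emph{contrast} $T=\sum a_Ft_F$, with mean $\theta(f)=\sum a_F\mu_F(f)$ and variance $V_n=a^\top\Sigma_na$. The estimator of Maugis et al.\ is $\bar T=N^{-1}\sum_iT(G_i)$, which has variance $V_n/N$. We compare it with
\[
M_{N,n}=\inf\big\{\var_f\hat\theta\ :\ \E_{f'}\hat\theta(G_1,\dots,G_N)=\theta(f')\text{ for every kernel }f'\big\}.
\]
An estimator in this infimum may be tuned to $f$, but must be unbiased at all kernels.

\begin{Definition}[Split products, efficient variance and loss]
A \emph{split product} is a statistic $\phi(G[S])\psi(G[S'])$, where $S,S'\subset[n]$ are disjoint and $\E_f\phi=\E_f\psi=0$. Let $\Z_n(f)$ be the linear span of the split products, and set
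\[
V_n^*=\min_{Z\in\Z_n(f)}\var_f(T-Z)=a^\top\Sigma_n^*a .
\]
When $\Sigma_n^*$ is nonsingular, the \emph{loss} is $L_n(\F,f)=\max_{a\ne0}V_n/V_n^*$.
\end{Definition}

We write $d(x)=\int f(x,y)\,dy$ and $p=\int d$. A kernel is \emph{regular} if $d$ is constant, and \emph{interior} if $\delta\le f\le1-\delta$ for some $\delta>0$. A \emph{blockmodel} $(B,\pi)$ always has positive block proportions $\pi$ and a matrix $B$ with distinct rows. It is \emph{asymmetric} if the identity is the only permutation of the blocks that preserves both $B$ and $\pi$; this holds, for instance, when the block sizes are distinct. Kernels are identified up to null sets, and $\|\cdot\|$ is the $L^2$ norm. Unless stated otherwise, constants may depend on $f$, $k$ and $a$, but never on $N$ or $n$.

\section{The simple case: Networks of fixed size}

We first justify calling $V_n^*$ the efficient variance.

\begin{Theorem}[Efficient variance]\label{thm:fixed}
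Fix $n$ and a contrast.
\begin{enumerate}
\item[(a)] There is an estimator $\tilde\theta$, linear in $a$ and not depending on $f$, such that $\sqrt N(\tilde\theta-\theta(f))\to\mathrm{Normal}(0,V_n^*)$ at every kernel $f$.
\item[(b)] At every kernel, $V_n^*/N\le M_{N,n}\le V_n^*/N+C(n)/N^2$ for some finite $C(n)$.
\item[(c)] If $f$ is interior, then for every $\eta>0$ and every sequence of estimators, biased or not,
\[
\liminf_{N\to\infty}\ \sup_{\|f'-f\|_\infty<\eta}N\,\E_{f'}\big(\hat\theta_N-\theta(f')\big)^2\ge V_n^* .
\]
\end{enumerate}
\end{Theorem}

Thus $L_n$ is the factor by which the number of networks can be reduced, in the worst direction of the confidence ellipsoid. For fixed $n$, both $V_n$ and $V_n^*$ are continuous on interior kernels. A loss at one such kernel therefore persists in a neighborhood of it.

\begin{Remark}[Unrelated kernels]\label{rem}
Maugis et al.\ also allow each $G_i$ its own kernel $f_i$, and estimate $N^{-1}\sum\theta(f_i)$. If the $f_i$ are unrestricted, then $\bar T$ has minimum variance among unbiased estimators. The gains below come from sharing a kernel, as in their one-kernel and two-sample null hypotheses.
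\end{Remark}

\section{The general case: Any number of networks of any size}

To evaluate these variances we use the decomposition of Janson and Nowicki (1991), with centered edges as in Kaur and R\"ollin (2021). Put $\xi_{ij}=A_{ij}-f(x_i,x_j)$. Every statistic $U$ is multilinear in $A$, so that $U=\sum_Eu_E(x)\prod_{ij\in E}\xi_{ij}$, summing over edge sets. Let $\E_v$ integrate out $x_v$. For a graph $J$ with nodes in $[n]$, possibly including isolated nodes, define the \emph{term}
\begin{equation}\label{eq:term}
U_J=\Big(\prod_{v\notin J}\E_v\prod_{v\text{ isolated in }J}(1-\E_v)\ u_{E(J)}\Big)\prod_{ij\in E(J)}\xi_{ij}.
\end{equation}
The terms are orthogonal, they sum to $U$, and $U_\emptyset=\E U$. The \emph{connected variance} of $T$ is
\[
V_n^c=\sum_{J\ne\emptyset\text{ connected}}\|T_J\|^2,
\]
where a single node counts as connected.

Let $\mu_H^u(x)$ and $\mu_H^{uv}(x,y)$ be the integral $\mu_H$ with $x_u=x$, and with $(x_u,x_v)=(x,y)$, held fixed. We identify functions of two variables with integral operators, and let $\Omega$ be the operator that subtracts the mean. Set
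\[
\iota_H=\sum_{u\in H}(\mu_H^u-\mu_H),\qquad
g_H=\Omega\Big(\frac12\sum_{u\ne v}\mu_H^{uv}\Big)\Omega,\qquad
\iota=\sum a_F\iota_F,\qquad g=\sum a_Fg_F .
\]
The term of $T$ at the node $i$ is $\iota(x_i)/n$, and its term at the edgeless pair $\{i,j\}$ is $g(x_i,x_j)/\binom n2$. Finally, let $\R\subset L^2[0,1]$ be the closed span of the $\iota_H$ over all graphs $H$, and let $\bar g$ be the projection of $g$ on $\R\otimes\R$.

\begin{Theorem}[Finite-sample lower bound]\label{thm:bound}
For every kernel, every $N\ge1$ and every $n\ge k$,
\begin{equation}\label{eq:bound}
M_{N,n}\ \ge\ \frac{V_n^c}{N}+\frac{\|g-\bar g\|^2}{N\binom n2}+\frac{\|\bar g\|^2}{\binom{Nn}2}.
\end{equation}
As $n\to\infty$, the two sides differ by $o(1/(Nn^2))$, uniformly in $N$. Consequently $V_n^*\ge V_n^c$, and $V_n^*=V_n-2\|\bar g\|^2/n^2+o(n^{-2})$.
\end{Theorem}

The count $\bar T$ averages $g$ over the $N\binom n2$ pairs of nodes that share a network. The theorem says that the part $\bar g$, and only that part, can instead be averaged over all $\binom{Nn}2$ pairs of nodes in the sample.

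For example, take the edge density in a regular two-block model. If the blocks have equal size they can be exchanged, so $\R=\{0\}$, and \eqref{eq:bound} shows that $\bar T$ is a best unbiased estimator for all $N$ and $n$. Now take
\begin{equation}\label{eq:example}
\pi=(1/3,\,2/3),\qquad B=\begin{pmatrix}0.7&0.1\\0.1&0.4\end{pmatrix},\qquad p=0.3 .
\end{equation}
By Lemma~\ref{lem:block} in the Appendix, $V_n/V_n^*\to p(1-p)/\iint f(1-f)=21/17$.

\begin{Corollary}[Non-degenerate counts]\label{cor:generic}
If the functions $\iota_F$, $F\in\F$, are linearly independent, then $L_n(\F,f)=1+O(1/n)$.
\end{Corollary}

In a $K$-block model the $\iota_F$ lie in a space of dimension $K-1$, so the corollary cannot apply when $|\F|\ge K$. We now turn to such cases.

\section{How much can subgraph counts lose?}

Write $P_j$ and $C_j$ for the path and the cycle on $j$ nodes.

\begin{Theorem}[The largest loss]\label{thm:loss}
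Let $k\ge4$ and $\delta\le f\le1-\delta$, with $\delta>0$.
\begin{enumerate}
\item[(a)] $L_n(\F_k,f)\le Cn^{k-2}$, where $C$ depends only on $k$ and $\delta$.
\item[(b)] If $f$ is an asymmetric blockmodel with $K\ge2$ blocks, then $L_n(\F_k,f)\ge cn^{k-4K}$ for some $c>0$.
\item[(c)] If this blockmodel is also regular, as in \eqref{eq:example}, then $L_n(\F_k,f)\asymp n^{k-2}$. For the contrast $T=t_{P_k}-2p\,t_{P_{k-1}}+p^2t_{P_{k-2}}$, uniformly in $N\ge1$ and $n\ge k$,
\[
\var\bar T\asymp\frac1{Nn^2}\qquad\text{and}\qquad M_{N,n}\asymp\frac1{Nn^k}+\frac1{N^2n^2}.
\]
\end{enumerate}
\end{Theorem}

In (c) the best unbiased estimator gains a factor of order $\min(N,n^{k-2})$. In particular, the gain does not require $N$ to be much larger than $n$.

For the three subgraphs used by Maugis et al., the worst case is smaller than the general bound $n^2$. It occurs at the rank-one kernels $f(x,y)=w(x)w(y)$, a standard null model for networks with unequal degrees.

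\begin{Theorem}[Edges, triangles and squares]\label{thm:cycles}
Let $\F=\{K_2,C_3,C_4\}$ and $\delta\le f\le1-\delta$, with $\delta>0$.
\begin{enumerate}
\item[(a)] $L_n(\F,f)\le Cn$, where $C$ depends only on $\delta$.
\item[(b)] The loss is bounded in $n$ unless $f$ is non-constant and either (i) $f$ has rank one, or (ii) $f$ is regular and all nonzero eigenvalues of $f-p$ are equal.
\item[(c)] $L_n(\F,f)\asymp n$ in case (i), and in case (ii) when $f$ is an asymmetric blockmodel.
\end{enumerate}
\end{Theorem}

In case (i), one extra count achieves a gain of this order. With $\lambda=\int w^2$, the contrast $4\lambda t_{C_3}-3t_{C_4}$ has variance of order $n^{-2}$, while for $n\ge6$
\begin{equation}\label{eq:adjusted}
4\lambda t_{C_3}-3t_{C_4}+\frac{2}{3\lambda^2}\big(t_{C_3\sqcup C_3}-2\lambda^3t_{C_3}+\lambda^6\big)
\end{equation}
has variance of order $n^{-3}$.

This loss carries over to testing for communities. Give each node an independent uniform sign $\sigma_i$, and let $f_\epsilon$ be the kernel model with edge probabilities $f(x_i,x_j)+\epsilon\sigma_i\sigma_j$. Call \emph{adjusted counts} the $t_F$ minus their projections on $\Z_n(f)$.

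\begin{Corollary}[Power]\label{cor:test}
Let the null kernel $f$ be interior, non-constant and of rank one. Fix $n\ge4$ and $\gamma>0$, and sample from $f_\epsilon$ with $\epsilon^3=\gamma/\sqrt N$. As $N\to\infty$, the squared Mahalanobis distance of the average edge, triangle and square counts from their null mean converges to a $\chi^2_3$ law with noncentrality $\asymp\gamma^2n^2$. For the adjusted counts the noncentrality is $\asymp\gamma^2n^3$.
\end{Corollary}

So, in Pitman's sense, the test of Maugis et al.\ needs of order $n$ times as many networks as its adjusted version. The adjusted signal, $Nn^3\epsilon^6$, has the order that Dan (2026) proves optimal for a constant null.

Last, we drop the assumption that $f$ is interior.

\begin{Theorem}[Beating the rate $1/\sqrt N$]\label{thm:rate}
Let $T=t_{K_2}$, and let $f$ be any kernel with $0<p<1$. Then $V_n^*=0$ for some $n$ if and only if $f$ is a regular asymmetric blockmodel whose matrix has entries in $\{0,1\}$. In that case, for every sufficiently large fixed $n$, $M_{N,n}$ has exact order $N^{-2}$, whereas $\var\bar T=p(1-p)/\big(N\binom n2\big)$.
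\end{Theorem}

Such kernels exist. Take twelve equal blocks, and let $B$ be the adjacency matrix of the cubic graph of Frucht (1949), which has no nontrivial automorphism.

\section{Discussion}

For networks of equal size drawn from one kernel, the connected variance of a count cannot be reduced by any unbiased estimator. In asymmetric blockmodels, all but an exponentially small part of the remaining variance can be removed as $N$ grows. The largest gains occur along the short axes of the confidence ellipsoid, which are the directions that a Mahalanobis test weights most heavily.

Our results have limits. The finite-sample bound concerns unbiased estimators; arbitrary estimators are covered only as $N\to\infty$ at interior kernels. The estimator of Theorem~\ref{thm:fixed}(a) uses all subgraphs on at most $n$ nodes, so it is impractical for large networks, although \eqref{eq:adjusted} shows that a small correction can suffice. We have not treated sparse kernels or unequal network sizes.

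\appendix
\section{Proofs for networks of fixed size}

Write $\sym U$ for the average of $U$ over all relabelings of the nodes, and call $U$ \emph{invariant} if $U=\sym U$. The invariant statistics are spanned by the $t_H$, where $H$ has at most $n$ nodes and no isolated node, and $t_\emptyset=1$. Symmetrizing preserves means and does not increase variances. We may therefore take the minimizer in $V_n^*$ to be invariant, and unbiased estimators to be invariant in each network and symmetric across networks.

Let $z(f)=(\mu_F(f))_{F\in\F_n}$, and extend $a$ by zeros to $\F_n$. We use the theorem of Erd\H{o}s et al.\ (1979) that \emph{the set of all $z(f)$ has nonempty interior in $\mathbb R^{\F_n}$}. Write $z^H$ for the product of the $z_F$ over the components $F$ of $H$. For a statistic $U$, let $\Lambda U(z)$ be the polynomial obtained by replacing each monomial $\prod_{ij\in H}A_{ij}$ by $z^H$. Then $\E_fU=\Lambda U(z(f))$ and $\Lambda\sym U=\Lambda U$. The map $\Lambda$ is injective on invariant statistics, and multiplicative on statistics of disjoint node sets.

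\begin{Lemma}\label{lem:algebra}
Let $U$ be invariant. If $U$ has mean zero under every kernel, then $U=0$. Moreover, $U\in\Z_n(f)$ if and only if $\Lambda U$ and its gradient vanish at $z^0=z(f)$.
\end{Lemma}
\begin{proof}
A polynomial that vanishes on an open set is zero, which gives the first claim. The image of a split product under $\Lambda$ is a product of two polynomials that vanish at $z^0$. Conversely, suppose that $\Lambda U$ vanishes to second order at $z^0$. Its Taylor expansion is a combination of products $\prod_j(z_{F_j}-z^0_{F_j})$ with at least two factors, where the $F_j$ have at most $n$ nodes in total. Each is the image of a product of centered indicators of disjoint copies of the $F_j$, which is a split product. Hence $\Lambda U=\Lambda Z$ for some $Z\in\Z_n(f)$, and $U=\sym Z\in\Z_n(f)$.
\end{proof}

In the same way, the means of the products $\prod_it_{H_i}(G_i)$ are linearly independent functions of $(f_1,\dots,f_N)$. With unrelated kernels, $\bar T$ is thus the only unbiased estimator that is invariant in each network. This proves Remark~\ref{rem}.

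For a sum of split products $Z=\sum_j\phi_j\psi_j$ and $N\ge2$, define
\[
D_Z=\frac1N\sum_i(\sym Z)(G_i)-\frac1{N(N-1)}\sum_{i\ne l}\sum_j(\sym\phi_j)(G_i)\,(\sym\psi_j)(G_l).
\]
Under any kernel $f'$, both parts have mean $\sum_j\E_{f'}\phi_j\,\E_{f'}\psi_j$, so $\E_{f'}D_Z=0$. Under $f$, the second part is a degenerate $U$-statistic. Therefore
\begin{equation}\label{eq:DZ}
M_{N,n}\le\var_f(\bar T-D_Z)\le\frac{\var_f(T-\sym Z)}N+\binom N2^{-1}\Big(\sum_j\|\sym\phi_j\|\,\|\sym\psi_j\|\Big)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) For each disconnected $H$ with at most $n$ nodes, none isolated, set
\[
R_H(G;z)=t_H(G)-z^H-\sum_{F\in\F_n}\frac{\partial z^H}{\partial z_F}\,(t_F(G)-z_F).
\]
By Lemma~\ref{lem:algebra}, the $R_H(\cdot\,;z^0)$ form a basis of the invariant elements of $\Z_n(f)$. Let $S$ be their covariance matrix and $b$ their covariance with $T$. Then $b$ is in the range of $S$, and $\beta=S^+b$ satisfies $\var(T-\beta^\top R)=V_n^*$.

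Let $\hat z$ be the vector of average counts, and let $\hat S,\hat b$ be the empirical covariances computed from $R(G_i;\hat z)$ and $T(G_i)$. They have error $O_P(N^{-1/2})$. Put $\hat\beta=(\hat S+N^{-1/4}I)^{-1}\hat b$ and $\beta_N=(S+N^{-1/4}I)^{-1}b$. Then $\beta_N\to\beta$, and
\[
\hat\beta-\beta_N=(\hat S+N^{-1/4}I)^{-1}\{\hat b-b-(\hat S-S)\beta_N\}=O_P(N^{-1/4}).
\]
By Taylor's theorem the sample averages satisfy $\bar R(\hat z)=\bar R(z^0)+O_P(1/N)$. Hence
\[
\tilde\theta:=\bar T-\hat\beta^\top\bar R(\hat z)=\bar T-\beta^\top\bar R(z^0)+o_P(N^{-1/2}),
\]
and the central limit theorem applies.

(b) The upper bound follows from \eqref{eq:DZ}, and from $\bar T$ when $N=1$. Let $\hat\theta$ be unbiased, and let $U_i(G)$ be the mean of $\hat\theta-\theta(f)$ under $f$ when its $i$th argument is fixed at $G$. Unbiasedness is a polynomial identity in $z$, and differentiating it at $z^0$ gives $\sum_i\nabla\Lambda U_i(z^0)=a$. By Lemma~\ref{lem:algebra}, $T-\theta(f)-\sum_iU_i\in\Z_n(f)$. So
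\[
V_n^*\le\Big\|\sum_iU_i\Big\|^2\le N\sum_i\|U_i\|^2\le N\var_f\hat\theta .
\]

(c) We first find kernels near $f$ at which $z(\cdot)$ has surjective derivative. On symmetric step functions with $2^j$ equal steps, $z(\cdot)$ is a polynomial map. The Zariski closures of its images are irreducible and increase with $j$, so they stabilize. By $L^1$ continuity the limit contains every $z(f')$, and so it is the whole space. By the Jacobian criterion, there are step functions $f^\circ$ and $(h_F)_{F\in\F_n}$ such that the derivative of $z(\cdot)$ at $f^\circ$ in the directions $h_F$ is nonsingular. The corresponding determinant at $f_s=(1-s)f+sf^\circ$ is a nonzero polynomial in $s$, so it is nonzero for all small $s>0$.

For such $s$, the kernels $f_s+\sum u_Fh_F$ with $u$ small are interior and lie within $\eta$ of $f$. They form a smooth model on a finite sample space, parametrized by $z$ in an open set. Its scores $\ell_F$ are invariant and satisfy $\E[U\ell_F]=\partial\Lambda U/\partial z_F$. Taking $U=t_{F'}$ shows that the Fisher information $\mathcal I$ is nonsingular. By Lemma~\ref{lem:algebra}, the centered invariant statistics orthogonal to the scores at $f_s$ are exactly those in $\Z_n(f_s)$. Thus $V_n^*(f_s)$ is the squared norm of the projection of $T$ on the scores, which is $a^\top\mathcal I^{-1}a$.

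The local asymptotic minimax theorem (van der Vaart, 1998, Theorem~8.11) now bounds the limit inferior from below by $V_n^*(f_s)$. At interior kernels all graphs have positive probability, so $S$ is nonsingular and $V_n^*=V_n-b^\top S^{-1}b$ is continuous. Let $s\to0$.
\end{proof}

\section{Proof of the finite-sample bound}

We record three properties of \eqref{eq:term}. First, terms with different edge sets are orthogonal given $x$. Distinct terms with the same edge set differ by an isolated node, and integrating over that node shows that they too are orthogonal.

Second, $U_J=0$ if $J$ has a node or an edge on which $U$ does not depend. The terms of a product of statistics on disjoint node sets are the products of their terms. In particular, a split product has no connected terms.

Third, let relabelings act on the features as well as on the edges. If $J$ has $r$ nodes, then $\sym U_J$ is an average of $\binom nr$ orthogonal variables, one for each node set, each of norm at most $\|U_J\|$. Hence
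\begin{equation}\label{eq:sym}
\|\sym U_J\|^2\le\|U_J\|^2\Big/\binom nr .
\end{equation}
We can write $T=\sym\tau$, where $\tau$ is a statistic of the first $k$ nodes that does not depend on $n$. It follows that
\begin{equation}\label{eq:V}
V_n=V_n^c+\|g\|^2\Big/\binom n2+O(|a|^2n^{-3}),\qquad V_n-V_n^c\le C|a|^2n^{-2},
\end{equation}
with constants that depend only on $k$.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Realize $G_1,\dots,G_N$ as the subgraphs that one network $G^+\sim G_{Nn}(f)$ induces on $N$ disjoint groups of nodes. There are $m_1=N\binom n2$ pairs of nodes within groups and $m_2=\binom N2n^2$ pairs between groups.

\smallskip\noindent{\bf Lower bound.}
Let $\hat\theta$ be unbiased, invariant in each network and symmetric across networks. Apply Lemma~\ref{lem:algebra} with $Nn$ nodes. It shows that averaging either $\hat\theta$ or $\bar T$ over all relabelings of $G^+$ gives $T(G^+)$.

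Let $J$ be connected and lie within one group, and put $D=\hat\theta-\bar T$. A relabeled copy of $J$ that meets two groups contains an edge between groups, so the term of $D$ at that copy is zero. At every other copy, the term is the relabeled $D_J$, by the symmetries of $D$. The $J$-term of the average of $D$ is therefore a positive multiple of $D_J$. That average is zero, so $D_J=0$. Thus $\hat\theta$ has the same connected terms as $\bar T$, and they contribute $V_n^c/N$ to its variance.

By symmetry, the term of $\hat\theta$ at an edgeless pair is $u(x_i,x_j)$ within groups and $v(x_i,x_j)$ between groups, for two symmetric functions $u$ and $v$; take $v=0$ if $N=1$. Averaging over relabelings gives $m_1u+m_2v=g$. Since $\hat\theta$ is a linear combination of products $\prod_it_{H_i}(G_i)$, we have $v\in\R\otimes\R$. Let $\bar u$ be the projection of $u$ on $\R\otimes\R$. Then $m_1(u-\bar u)=g-\bar g$ and $m_1\bar u+m_2v=\bar g$. By the Cauchy--Schwarz inequality, the edgeless pairs contribute
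\[
m_1\|u-\bar u\|^2+m_1\|\bar u\|^2+m_2\|v\|^2\ge\frac{\|g-\bar g\|^2}{m_1}+\frac{\|\bar g\|^2}{m_1+m_2}.
\]
This proves \eqref{eq:bound}.

\smallskip\noindent{\bf Upper bound.}
For $N=1$ use \eqref{eq:V}. Let $N\ge2$, so that $m_2\ge m_1$, and fix $0<\epsilon<1$. Choose a finite sum
\[
g'=\tfrac12\sum_jc_j\big(\iota_{H_j}\otimes\iota_{H_j'}+\iota_{H_j'}\otimes\iota_{H_j}\big)
\]
with $\|g'-\bar g\|\le\epsilon$. For $n$ large, let $Z$ be the sum over $j$ of $c_j$ times the product of the centered indicators of disjoint copies of $H_j$ and $H_j'$. Put $\rho=m_2/(m_1+m_2)$, and consider the unbiased estimator $\bar T-\rho D_Z$.

Its connected terms are those of $\bar T$. Its terms at edgeless pairs are $u=(g-\rho g')/m_1$ and $v=\rho g'/m_2$. These contribute
\[
\frac{\|g-\rho g'\|^2}{m_1}+\frac{\rho^2\|g'\|^2}{m_2}
=\frac{\|g-\bar g\|^2}{m_1}+\frac{\|\bar g\|^2}{m_1+m_2}+\frac{O(\epsilon)}{m_1}.
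\]
All other nonconstant terms have at least three nodes. By \eqref{eq:sym}, those within one network contribute at most $C_\epsilon/(Nn^3)$, and those meeting two networks at most $C_\epsilon/(N^2n^3)$. Let $n\to\infty$ and then $\epsilon\to0$.

\smallskip
The claims about $V_n^*$ follow from \eqref{eq:V} and from $V_n^*=\lim_NNM_{N,n}$, which is Theorem~\ref{thm:fixed}(b).
\end{proof}

Combining $V_n^*\ge V_n^c$ with \eqref{eq:V} gives
\begin{equation}\label{eq:ratio}
V_n/V_n^*\le1+C|a|^2/(n^2V_n^c).
\end{equation}
Corollary~\ref{cor:generic} follows, because there $V_n^c\ge\|\iota\|^2/n\ge c|a|^2/n$.

\section{Proofs of the bounds on the loss}

We first show that in an asymmetric blockmodel almost all the disconnected variance can be removed.

\begin{Lemma}\label{lem:block}
If $f$ is an asymmetric blockmodel, then for some $C,c>0$ and all $N\ge1$ and $n\ge k$,
\[
M_{N,n}\le\frac{V_n^c+Ce^{-cn}}N+\frac C{N^2n^2}.
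\]
In particular, $V_n^c\le V_n^*\le V_n^c+Ce^{-cn}$.
\end{Lemma}
\begin{proof}
For $N=1$ or bounded $n$, use $\bar T$ and \eqref{eq:V}. So let $N\ge2$ and let $n$ be large.

We claim that the block labels of a network on $m$ nodes can be recovered with probability at least $1-Ce^{-cm}$. The matrix $B'=B\,\mathrm{diag}(\pi)B$ has distinct rows, since $(e_r-e_s)^\top B'(e_r-e_s)>0$ for $r\ne s$. Fix a small $\epsilon$. By Hoeffding's inequality and a union bound, with the stated probability all normalized numbers of common neighbors, block proportions, and edge densities within and between blocks are within $\epsilon$ of the corresponding entries of $B'$, $\pi$ and $B$. Two nodes then share a block exactly when, for every third node, their normalized numbers of common neighbors with it differ by at most $2\epsilon$. This recovers the partition. By asymmetry, only one labeling of its classes matches $(B,\pi)$ to within $\epsilon$, which proves the claim.

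Write $T=\sym\tau$ as before, and let $T^c$ be the sum of its connected terms. Then $T-\theta-T^c$ is the sum of $\sym\tau_J$ over the disconnected $J$ on subsets of $[k]$. Split such a $J$ as $J'\sqcup J''$, with both parts nonempty. There are finitely many labels, so $\tau_J$ is a finite sum of products $\alpha\alpha'$, where $\alpha$ and $\alpha'$ have the form \eqref{eq:term} for $J'$ and $J''$. Both are bounded, centered functions of labels and edges.

Choose disjoint sets of $\lfloor n/2\rfloor$ nodes containing $J'$ and $J''$. In $\alpha$ and $\alpha'$, replace the labels by their estimates from the respective induced subgraphs, and recenter. This gives a bounded split product $\phi\psi$ with $\|\phi-\alpha\|+\|\psi-\alpha'\|\le Ce^{-cn}$. By \eqref{eq:sym}, $\|\sym\phi\|$ and $\|\sym\psi\|$ are $O(n^{-1/2})$. The sum $Z$ of these boundedly many split products satisfies $\|T-\theta-\sym Z-T^c\|\le Ce^{-cn}$. Now apply \eqref{eq:DZ}.
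\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
(a) Let $\kappa=2\,k!\,|\F_k|$, and choose $F$ to maximize $|a_F|\kappa^{e(F)}$, where $e(F)$ is the number of edges. Then $|a_F|\ge c_k|a|$, and $|a_{F'}|\le|a_F|/\kappa$ whenever $e(F')>e(F)$.

Let $J$ be a copy of $F$ in $K_n$. The coefficient of $\prod_{ij\in J}\xi_{ij}$ in $(t_F)_J$ is $1/X_F(K_n)$. In $(t_{F'})_J$ it lies between $0$ and the fraction of copies of $F'$ that contain $J$. By double counting, this fraction is $X_F(F')/X_F(K_n)\le k!/X_F(K_n)$, and for $F'\ne F$ it vanishes unless $e(F')>e(F)$. So the coefficient in $T_J$ has absolute value at least $|a_F|/(2X_F(K_n))$. Summing over the copies $J$,
\begin{equation}\label{eq:floor}
V_n^c\ge\frac{a_F^2\,\{\delta(1-\delta)\}^{e(F)}}{4X_F(K_n)}\ge c(k,\delta)\,|a|^2n^{-k}.
\end{equation}
Part (a) follows from \eqref{eq:ratio}.

(b) and (c). The degree function takes at most $K$ values. By Hermite interpolation there is a polynomial $q(t)=\sum_{j=0}^mq_jt^j$, with $m=2K-1$, such that $q(d(x))=0$ and $q'(d(x))=1$ for all $x$. In the regular case we take instead $m=1$ and $q(t)=t-p$. Take a path $v_0,\dots,v_\ell$ with $\ell\ge1$, attach leaves $u_1,\dots,u_m$ to $v_0$ and leaves $w_1,\dots,w_m$ to $v_\ell$, and set
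\[
Y=\sum_{j=0}^mq_j\prod_{i\le j}A_{v_0u_i},\qquad
Y'=\sum_{j=0}^mq_j\prod_{i\le j}A_{v_\ell w_i},\qquad
\tau=Y\,Y'\prod_{i=1}^\ell A_{v_{i-1}v_i}.
\]
Then $T=\sym\tau$ is a contrast of trees with at most $\ell+1+2m$ nodes.

Integrating out the leaves $u_i$ turns $Y$ into $q(d(x_{v_0}))=0$, and likewise for $Y'$. So $\tau_J=0$ unless $J$ contains some $u_i$ and some $w_{i'}$. If $J$ is also connected and $\tau_J\ne0$, then $J$ contains the whole path, and has at least $\ell+3$ nodes. By \eqref{eq:sym} and Lemma~\ref{lem:block}, both $V_n^c$ and $V_n^*$ are $O(n^{-\ell-3})$.

It remains to show that $g\ne0$, for then $V_n\asymp n^{-2}$ by \eqref{eq:V}. Only the pairs $\{u_i,w_{i'}\}$ contribute to $g$, and
\[
\sum_{i=1}^m\E[Y\mid x_{u_i}=x,\ x_{v_0}=y]=q'(d(y))\{f(x,y)-d(y)\}+m\,q(d(y))=f(x,y)-d(y).
\]
With $W$ the operator of $f$, this is the kernel of $\Omega W$. Hence $g=\Omega W^{\ell+2}\Omega$. If $\ell$ is even, then $g=0$ forces $W^{\ell/2+1}\Omega=0$. Since $W$ is self-adjoint, this gives $W\Omega=0$, so $f$ is constant, contrary to $K\ge2$. If $f$ is regular, then $g$ is a power of the nonzero self-adjoint operator $f-p$, so $g\ne0$ for every $\ell$. In both cases $V_n/V_n^*\ge cn^{\ell+1}$.

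Part (b) is trivial for $k\le4K$. Otherwise take the even $\ell\in\{k-4K,\,k-4K+1\}$. For (c), take $\ell=k-3$, which gives the stated contrast. The upper bound on $M_{N,n}$ is Lemma~\ref{lem:block}. The lower bound follows from \eqref{eq:floor} and \eqref{eq:bound}, whose last two terms sum to at least $\|g\|^2/\binom{Nn}2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Let $T=a_2t_{K_2}+a_3t_{C_3}+a_4t_{C_4}$, let $f_j$ now denote the kernel of $W^j$, and set $h=a_2+3a_3f_2+4a_4f_3$. When $J$ is an edge, a path with two edges, or a triangle, $X_J(K_n)\,T_J$ equals respectively
\[
h(x_1,x_2)\,\xi_{12},\qquad(3a_3f+4a_4f_2)(x_1,x_3)\,\xi_{12}\xi_{23},\qquad a_3\,\xi_{12}\xi_{23}\xi_{13}.
\]

(a) We have $\delta^j\le f_j\le1$. Read from right to left, the norms of these three terms therefore control $|a_3|$, then $|a_4|$, then $|a_2|$. Hence $V_n^c\ge c(\delta)|a|^2n^{-3}$, and \eqref{eq:ratio} applies.

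(b) If $f$ is constant, all terms with an isolated node vanish. Then $V_n-V_n^c=O(|a|^2n^{-4})$, and the loss tends to one. If $h\ne0$ for every $a\ne0$, then $V_n^c\ge c|a|^2n^{-2}$, and the loss is bounded. So suppose that $h=0$ for some $a\ne0$; necessarily $(a_3,a_4)\ne0$.

If $a_2=0$, every nonzero eigenvalue $\lambda$ of $W$ solves $3a_3+4a_4\lambda=0$. The top eigenvalue of a positive kernel is simple, so $f$ has rank one. If $a_2\ne0$, the projection on constants is a polynomial in $W$ and commutes with it, so $f$ is regular. The nonzero eigenvalues of $f-p$ then solve the same linear equation.

(c) Before centering, $\iota(x)$ equals $a_2d(x)+\int f(x,y)h(x,y)\,dy$, and $g$ equals $fh+2a_4f_2^2$, where the products are pointwise. In case (i) let $\lambda=\int w^2$ and $a_2=0$. In case (ii) let $\lambda$ be the nonzero eigenvalue of $f-p$, and let $a_2=12p^2(p-\lambda)$. In both cases take $(a_3,a_4)=(4\lambda,-3)$. Then $h=0$ and $\iota=0$, so $V_n^c=O(n^{-3})$. Also $g=-6\,\Omega(f_2^2)\Omega$.

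In case (i), $f_2=\lambda f$ and $\iota_{C_3}=3\lambda^2(w^2-\lambda)$. Therefore
\[
g=-6\lambda^2(w^2-\lambda)\otimes(w^2-\lambda)=-\frac2{3\lambda^2}\,\iota_{C_3}\otimes\iota_{C_3}\ne0 .
\]
The bracket in \eqref{eq:adjusted} is the symmetrized split product of two centered triangle indicators, and its term at an edgeless pair is $\iota_{C_3}\otimes\iota_{C_3}/\binom n2$. So \eqref{eq:adjusted} has no term with one or two nodes, and $V_n^*=O(n^{-3})$ by \eqref{eq:sym}.

In case (ii), $f=p+\lambda P$, where $P$ is a nonzero projection orthogonal to the constants. Thus $f_2^2=p^4+2p^2\lambda^2P(x,y)+\lambda^4P(x,y)^2$. The last kernel is positive semidefinite by the Schur product theorem, and $\Omega P\Omega=P$, so $g\ne0$. Lemma~\ref{lem:block} gives $V_n^*=O(n^{-3})$. In both cases $V_n\asymp n^{-2}$, which with (a) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
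Expand $\mu_H(f_\epsilon)$ in powers of $\epsilon$. Only edge sets with all degrees even survive the average over the signs. So every density moves by $O(\epsilon^3)$, the three densities in question move by exactly $(0,\epsilon^3,\epsilon^4)$, and split products have mean $O(\epsilon^6)=O(1/N)$ for fixed $n$. By the central limit theorem for bounded triangular arrays, the two noncentralities are $\gamma^2\max_aa_3^2/V_n$ and $\gamma^2\max_aa_3^2/V_n^*$.

The contrast $4\lambda t_{C_3}-3t_{C_4}$ shows that these are at least of order $\gamma^2n^2$ and $\gamma^2n^3$. Conversely, $V_n^*\ge c|a|^2n^{-3}$ by the previous proof. Also $h=a_2+(3a_3\lambda+4a_4\lambda^2)f$ vanishes only for multiples of this contrast, and for nonzero multiples $g\ne0$. So $\|h\|^2+\|g\|^2$ is positive definite in $a$, and $V_n\ge c|a|^2n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\noindent{\bf Necessity.}
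Suppose that $V_n^*=0$. Here
\[
V_n^c=\frac{4\|d-p\|^2}n+\binom n2^{-1}\iint f(1-f),
\]
so $f$ is regular and takes values in $\{0,1\}$. Moreover $T-p=\sym Z$ almost surely, for some $Z\in\Z_n(f)$. Comparing terms at edgeless pairs, $g=f-p$ is a finite combination of products $\iota_H\otimes\iota_{H'}$. Almost all rows $f(x,\cdot)$ therefore lie in a space of some finite dimension $r$.

Such a space contains at most $2^r$ indicator functions. Indeed, the span of any finite family of them is determined by its values on at most $r$ atoms of the partition that they generate. So $f$ is a blockmodel. A permutation $\gamma$ that preserves $(B,\pi)$ preserves every $\iota_H$, and hence $B_{\gamma(s),t}=B_{st}$ for all $s,t$. The rows are distinct, so $\gamma$ is the identity.

\smallskip\noindent{\bf Sufficiency.}
We keep $B$ fixed and vary the block proportions $y$, as in the flexible blockmodel of Maugis et al. Let $\mathcal P$ be the ring of real polynomial functions on $\{y:\sum y_s=1\}$. Let $\mathcal A\subset\mathcal P$ be the algebra of functions $y\mapsto\E_{(B,y)}\phi$, where $\phi$ is a statistic of a network of any finite size. Let $\Gamma$ be the group of permutations that preserve $B$, let $\mathcal P^\Gamma$ be its ring of invariants, and put $Q=\prod_sy_s^2$.

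We claim that $Q\,\mathcal P^\Gamma\subset\mathcal A$. Take the labeled graph obtained by placing $m_s\ge2$ nodes in each block $s$. Call two nodes twins if they have the same neighbors among the remaining nodes. Since $B$ has distinct rows, the twin classes are exactly the $K$ blocks. In any assignment of labels that produces this graph, nodes with the same label are twins. The assignment thus differs from the original one by a permutation of the labels, which must lie in $\Gamma$. So the graph has probability $\sum_{\gamma\in\Gamma}\prod_sy_{\gamma(s)}^{m_s}$. These polynomials span $Q\,\mathcal P^\Gamma$, which proves the claim.

Let $\mathfrak n$ be the set of invariants that vanish at $\pi$. By asymmetry, the points $\gamma\pi$ are distinct. Invariants of a finite group separate complex orbits, so these points are the only complex zeros of $\mathfrak n$. They are simple zeros. To see this, take $e\in\mathcal P$ equal to $1$ at $\pi$ and to $0$ on the rest of the orbit. For any affine $l$ vanishing at $\pi$, the orbit sum of $e^2l$ lies in $\mathfrak n$ and has the same differential at $\pi$ as $l$. Hence $\mathfrak n\mathcal P$ is the product of the maximal ideals of the points $\gamma\pi$. These ideals are comaximal, so $\mathfrak n^2\mathcal P$ consists of the polynomials that vanish to second order on the orbit.

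By regularity, the invariant $\Delta(y)=y^\top By-p=(y-\pi)^\top B(y-\pi)$ is such a polynomial. Averaging its representation over $\Gamma$ gives $\Delta=\sum_jr_jr_j'$ with $r_j,r_j'\in\mathfrak n$. Therefore
\[
Q(\pi)^2\Delta=\sum_j(Qr_j)(Qr_j')-\big(Q^2-Q(\pi)^2\big)\Delta .
\]
Each product on the right has two factors that lie in $\mathcal A$ and vanish at $\pi$. Realize them by statistics on disjoint node sets. For all large $n$ this gives $Z\in\Z_n(f)$ with $\E_{(B,y)}(T-p-\sym Z)=0$ for all proportions $y$.

Since $B$ has entries in $\{0,1\}$, an invariant statistic is a function of the numbers of nodes in the blocks. These numbers are complete for the multinomial family, so $T-p-\sym Z=0$ almost surely, and $V_n^*=0$.

Finally, $V_n^c=0$ and $\|g\|^2=p(1-p)$, which gives the variance of $\bar T$. Theorems~\ref{thm:fixed}(b) and~\ref{thm:bound} give $p(1-p)/\binom{Nn}2\le M_{N,n}\le C(n)/N^2$.
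\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bhattacharya, B.~B., A.~Chatterjee, and S.~Janson (2023). Fluctuations of subgraph counts in graphon based random graphs. \emph{Combin. Probab. Comput.} 32, 428--464.
\item Bickel, P.~J., A.~Chen, and E.~Levina (2011). The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39, 2280--2301.
\item Bravo-Hermsdorff, G., L.~M. Gunderson, P.-A. Maugis, and C.~E. Priebe (2023). Quantifying network similarity using graph cumulants. \emph{J. Mach. Learn. Res.} 24.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Chatterjee, A., S.~Dan, and B.~B. Bhattacharya (2024). Higher-order graphon theory: Fluctuations, degeneracies, and inference. arXiv:2404.13822.
\item Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.
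\item Drton, M. and T.~S. Richardson (2008). Binary models for marginal independence. \emph{J. R. Stat. Soc. B} 70, 287--309.
\item Erd\H{o}s, P., L.~Lov\'asz, and J.~Spencer (1979). Strong independence of graphcopy functions. In \emph{Graph Theory and Related Topics}, pp.~165--172. Academic Press.
\item Frucht, R. (1949). Graphs of degree three with a given abstract group. \emph{Canad. J. Math.} 1, 365--378.
\item Gao, C. and J.~Lafferty (2017). Testing network structure using relations between small subgraph probabilities. arXiv:1704.06742.
\item Hansen, L.~P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
\item Janson, S. and K.~Nowicki (1991). The asymptotic distributions of generalized $U$-statistics with applications to random graphs. \emph{Probab. Theory Related Fields} 90, 341--375.
\item Jin, J., Z.~T. Ke, and S.~Luo (2021). Optimal adaptivity of signed-polygon statistics for network testing. \emph{Ann. Statist.} 49, 3408--3433.
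\item Kaur, G. and A.~R\"ollin (2021). Higher-order fluctuations in dense random graph models. \emph{Electron. J. Probab.} 26. arXiv:2006.15805.
\item Lauritzen, S., A.~Rinaldo, and K.~Sadeghi (2018). Random networks, graphical models and exchangeability. \emph{J. R. Stat. Soc. B} 80, 481--508.
\item Maugis, P.-A.~G., S.~C. Olhede, C.~E. Priebe, and P.~J. Wolfe (2020). Testing for equivalence of network distribution using subgraph counts. \emph{J. Comput. Graph. Statist.} 29, 455--465. arXiv:1701.00505.
\item van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}
\end{document}
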